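# On the Minimal Width of Conditional Deep Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deep Boltzmann machines with $k$ binary inputs clamped at the top and $n$ binary outputs at the bottom. For $n\ge2$, the smallest width at which they approximate all stochastic maps is $\max\{k,n\}$ or $\max\{k,n\}+1$. It is the former if $\max\{k,n\}>2^{\min\{k,n\}}$ and the latter if $\max\{k,n\}\le 2^{\min\{k,n\}-3}$. For $n=1$ and $k\to\infty$, almost all Boolean functions need width exactly $k-1$, whereas stochastic feedforward networks need width $k$.

## 1. Introduction

A deep network can make up for narrow layers by using many of them, but below a certain width no depth is enough. Comparing this critical width across architectures shows how well each of them passes information through a bottleneck. For rectified linear networks and $L^p$ approximation it is known exactly (Park et al., 2021). Less is known for undirected networks, where each layer responds to the layers on both sides of it.

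Montúfar (2015a) considered the conditional deep Boltzmann machine with $k$ inputs at the top and $n$ outputs at the bottom, which he abbreviates CDBM2. Theorem 9 of that paper states that width $n2^k$ suffices for universal approximation of stochastic maps, and the paper closes by asking how far this width can be reduced. For stochastic feedforward networks, Merkh & Montúfar (2022) later obtained width $k+n$. Even if their construction is carried over to the undirected case, a gap remains. The best lower bound that we know of is $n-1$, or $n$ for odd $n$ (Montúfar, 2015b), and it does not involve the inputs.

This note determines the minimal width to within one unit, and exactly in most cases. Throughout, $k,n\ge1$ and

$$M=\max\{k,n\},\qquad m=\min\{k,n\},\qquad q=2^m .$$

Width $M+1$ always suffices, and width $M$ is necessary when $n\ge2$. Parameter counting does not decide between these values. We show that the extra unit is needed when $M\le 2^m/8$ and can be dropped when $M>2^m$. Thus it can be saved only if one visible layer is exponentially larger than the other. For each $M$, this leaves at most three values of $m$ undecided. For $n=1$ and $k\ge3$ the minimal width is $k-1$ or $k$, and we do not decide which.

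For Boolean functions, undirected connections have a provable advantage. A CDBM2 whose hidden layers are all narrower than the input computes almost every Boolean function. For $k\ge 4$ it also computes every Boolean function outside a set of at most $2^{k/2+1}$ inputs. A feedforward network of the same width misses almost every function on a constant fraction of the inputs.

Section 2 treats stochastic maps and Section 3 treats deterministic maps with one output. Section 4 tabulates the bounds, and Section 5 comments on them. The models are defined in Appendix A.

## 2. Stochastic Maps

A *layer matrix* is a matrix indexed by binary vectors, with entries

$$K(u,v)=\exp(u^\top Wv+b^\top u+c^\top v+\gamma).$$

The stochastic maps of a CDBM2 with $L\ge1$ hidden layers are the matrices $\operatorname{norm}(K_0\cdots K_L)$, where the $K_l$ are layer matrices and $\operatorname{norm}$ divides each row by its sum. The transpose of a layer matrix is again a layer matrix. The letters $D,D'$ denote diagonal matrices with positive diagonal entries.

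### 2.1. Sufficient Width

**Theorem 1.** *There is an absolute constant $C$ with the following property. A CDBM2 with $k$ input units, $n$ output units, and $L\ge C2^{k+n}$ hidden layers of $w$ units each is a universal approximator of stochastic maps if*

1. *$w=M+1$, or*
2. *$w=M$ and $2^{M-1}>\binom{q}{q/2}$. This inequality holds whenever $M>2^m$.*

We factorize the target into matrices that move mass between two states, in the spirit of the probability sharing of Sutskever & Hinton (2008) and Le Roux & Bengio (2010). Their normalizing constants are pushed up to the input, where conditioning removes them. This is a matrix version of the cancellation of backward signals in Montúfar (2015b). The main difficulty is that at width $M$ there may be no unused state in which to hold intermediate results.

Fix $w$. Let $\mathcal T_l$ be the closure of the set of products $DK_1\cdots K_l$ whose intermediate layers have $w$ units, and put

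$$\mathcal G_l=\{A:\ AD\in\mathcal T_l\text{ for every }D\}\subseteq\mathcal T_l .$$

If $A\in\mathcal G_l$ and $B\in\mathcal G_{l'}$ are multiplied along a layer of $w$ units, then

$$AB\in\mathcal G_{l+l'}. \tag{1}$$

Indeed, $BD$ is a limit of matrices $D'K_1\cdots K_{l'}$, and $AD'\in\mathcal T_l$ for each of them.

A *threshold map* $\tau$ has coordinates $\tau_i(u)=[\ell_i(u)>0]$, where each $\ell_i$ is affine and has no zero on the cube. We identify $\tau$ with the matrix $[v=\tau(u)]$. Write $\bar u$ for the bitwise complement of $u$, and $E_{uv}$ for a matrix unit. A $2^w\times2^w$ matrix is *elementary* if it is nonnegative and diagonal, or if it equals $I+tE_{uv}$ with $t>0$ and $v\notin\{u,\bar u\}$. Transposes of elementary matrices are elementary.

**Lemma 2.** *Threshold maps belong to $\mathcal G_1$, and elementary matrices belong to $\mathcal G_3$.*

*Proof.* The matrix $A$ of a threshold map is the limit of the row normalization of $\exp(\lambda\sum_iv_i\ell_i(u))$ as $\lambda\to\infty$. Also $AD=D'A$ with $D'(u)=D(\tau(u))$, so $A\in\mathcal G_1$. The identity is a threshold map, so (1) allows us to add layers. Nonnegative diagonal matrices lie in $\mathcal G_0$, and hence in $\mathcal G_3$.

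Consider $I+tE_{uv}$. Complementing a coordinate in all layers preserves the form of a layer matrix, so we may assume $u=0$.

Suppose first that $v$ is adjacent to $u$, say $v=e_1$. Take the layer matrix with

$$\log K(z,z')=-\lambda^2\Big(z_1(1-z_1')+\sum_{j\ge2}(z_j+z_j'-2z_jz_j')\Big)+z_1'\Big(\log t-\lambda\sum_{j\ge2}z_j\Big)-z_1\Big(\log t-\lambda\sum_{j\ge2}z_j'\Big).$$

This expression is $0$ on the diagonal and $\log t$ at $(0,e_1)$. At every other entry it tends to $-\infty$ as $\lambda\to\infty$. Since $(I+tE_{uv})D=D(I+t'E_{uv})$ with $t'=tD(v)/D(u)$, we get $I+tE_{uv}\in\mathcal G_1$.

For general $v\notin\{0,\bar0\}$, choose $j$ with $v_j=0$ and let $S=\operatorname{supp}(v)\cup\{j\}$. Let $\pi$ flip all coordinates in $S$ if they are all equal, and do nothing otherwise. This is an involution. It is also a threshold map, because for $i\in S$

$$\pi_i(z)=\Big[\tfrac12+(|S|-1)z_i-\sum_{i'\in S}z_{i'}>0\Big].$$

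It fixes $v$ and sends $0$ to the neighbor $v+e_j$ of $v$. If $\Pi$ is its matrix, then $I+tE_{0v}=\Pi(I+tE_{v+e_j,v})\Pi\in\mathcal G_3$. ∎

For $r\le w$, let $J_r$ be the threshold map that pads a vector of length $r$ with zeros to length $w$. Let $Q_r$ be the threshold map that keeps the first $r$ of $w$ coordinates.

**Lemma 3.** *Let $m<w$, and let $R$ be a nonnegative $2^w\times q$ matrix. Suppose that $R$ has at least $q$ zero rows, or that $2^{w-1}>\binom q{q/2}$. Then $R=GJ_m^\top$, where $G$ is a product of $O(2^wq)$ elementary matrices.*

*Proof.* Each of the following moves replaces $R$ by a nonnegative matrix $R'$ such that $R$ is an elementary matrix times $R'$:

- Multiply a row by a positive number.
- Overwrite a zero row with any nonnegative vector.
- Subtract a positive multiple of row $v$ from row $u$, provided that $v\notin\{u,\bar u\}$ and the result is nonnegative.

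If some row $z\notin\{u,\bar u\}$ is zero, then subtraction is also possible for $v=\bar u$. Copy row $\bar u$ into row $z$, subtract the desired multiple of row $z$ from row $u$, and subtract row $\bar u$ from row $z$. Afterwards row $z$ is zero again. We reach $J_m^\top$ in three steps.

*Step 1: creating zero rows.* This is needed only under the second hypothesis. Suppose two distinct rows $u,v$ are nonzero, the support of row $v$ is contained in that of row $u$, and the subtraction is possible by one of the two methods. Subtract the largest admissible multiple. This removes a nonzero entry, so it can be repeated at most $2^wq$ times.

When the process stops, the nonzero rows with $u_1=0$ have pairwise incomparable supports, since no two of their indices are complementary. By the theorem of Sperner (1928), a family of pairwise incomparable subsets of a $q$-element set has at most $\binom q{q/2}<2^{w-1}$ members. Hence some row is zero. Subtractions between complementary nonzero rows are then possible too, so *all* nonzero rows have pairwise incomparable supports. Thus more than $2^{w-1}\ge q$ rows are zero.

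*Step 2: reducing to unit vectors.* Keep one zero row in reserve, and write $e_1,\dots,e_{q-1}$ into $q-1$ other zero rows. Use these to clear the first $q-1$ entries of the remaining $2^w-q$ rows, which become multiples of $e_q$. Turn one of those rows into $e_q$, by scaling or overwriting, and use it to clear the others. The matrix now consists of $e_1,\dots,e_q$ and $2^w-q\ge2$ zero rows.

*Step 3: sorting.* Any row can be moved to any zero row by copying and subtracting, with a second zero row in reserve. For each $j$ in turn, vacate the position that $e_j$ has in $J_m^\top$ if another vector occupies it, and move $e_j$ there.

The three steps take $O(2^wq)$ moves. ∎

*Proof of Theorem 1.* In both cases $m<w$; in the second this follows from $\binom q{q/2}\ge q$. Let $A$ be any nonnegative $2^k\times2^n$ matrix.

If $n\le k$, apply Lemma 3 to $R=J_k^\top A$. When $w=M+1$, this matrix has at least $2^M\ge q$ zero rows. Since $J_kJ_k^\top=I$, we obtain

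$$A=J_k\,G\,J_n^\top ,$$

where $G$ is a product of $O(2^{k+n})$ elementary matrices. If $k<n$, the same argument for $A^\top$, followed by transposition, gives an expression of the same form.

Finally, $J_n^\top=(J_n^\top J_n)Q_n$ is a nonnegative diagonal matrix times a threshold map. By Lemma 2 and (1), after padding with identity layers,

$$A\in\mathcal T_{L+1}\quad\text{for every nonnegative }2^k\times2^n\text{ matrix }A. \tag{2}$$

Row normalization removes the factor $D$ and is continuous at every stochastic matrix. This proves the theorem. ∎

### 2.2. Necessary Width

We use the fact that the dimension of a semialgebraic set does not increase under semialgebraic maps or under taking the closure (Bochnak et al., 1998, Section 2.8).

**Theorem 4.** *A CDBM2 is a universal approximator of stochastic maps only if the hidden layer next to the output has at least $n$ units. The hidden layer next to the input must have at least $k$ units if $n\ge2$, and at least $k-1$ units if $n=1$.*

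*Proof.* The first claim adapts the parity argument in Montúfar (2015b). If the last hidden layer has $r$ units, then all rows of the stochastic map are mixtures of the same $2^r$ product distributions. By compactness, this remains true in the closure of the model. Take a target with one row uniform on the even strings and another row uniform on the odd strings. A product distribution supported in a parity class is a point mass. So all $2^n$ point masses occur as components, and $r\ge n$.

If the first hidden layer has $r$ units, then

$$p(y|x)\propto\sum_{h\in\{0,1\}^r}e^{x^\top Wh}F(h,y) \tag{3}$$

for a positive matrix $F$. This is a rational function of $F$ and the numbers $e^{W_{ij}}$, and it is invariant under scaling $F$. The closure of the model therefore has dimension at most $kr+2^{r+n}-1$, while the set of stochastic maps has dimension $2^k(2^n-1)$. The first number is smaller for $n\ge2$ and $r\le k-1$, because $k(k-1)<2^k$. It is also smaller for $n=1$ and $r\le k-2$, because $k(k-2)\le2^{k-1}$. ∎

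### 2.3. The Extra Unit

At width $M$ these obstructions disappear, and depth supplies as many parameters as we like. Nevertheless, this width is usually too small.

**Theorem 5.** *Suppose $M\le2^m/8$. Then there is a stochastic map from $\{0,1\}^k$ to $\{0,1\}^n$ that has positive distance from the union, over all depths, of the CDBM2 models of width $M$.*

We construct a target from which a single layer can split off nothing but a relabeling and rescaling of the states. This resembles the prime nonnegative matrices of Richman & Schneider (1974). Our matrix may be very tall, however, and then it has many nonnegative factorizations. We exclude only those whose first factor is available to the network.

In this subsection $w=M$ and $N=2^M$. Let $\mathcal K$ be the closure of the set of $N\times N$ matrices $\Pi DKD'$, where $\Pi$ is a permutation matrix and $K$ is a layer matrix. A nonnegative $N\times q$ matrix $X$ is *rigid* if, in every factorization $X=TY$ with $T\in\mathcal K$ and $Y$ nonnegative, $T$ has exactly one nonzero entry in each row and each column. Positive scaling of the rows and columns preserves rigidity.

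**Lemma 6.** *If $q\ge8M$, there is a rigid $N\times q$ matrix without zero columns whose row supports $S_u$ are distinct sets of size $q/2$.*

*Proof.* We first choose the supports so that

$$|S_u\cap S_{u'}|\le q/2-(M+2)\qquad\text{for }u\ne u'. \tag{4}$$

The inequality $2^m\ge8M\ge8m$ forces $m\ge6$, so $q=8a$ for an integer $a\ge\max\{8,M\}$. Choose subsets of size $4a$ greedily, starting with a complementary pair and keeping $|S\setminus S'|\ge a+2$. Each chosen set excludes at most

$$\sum_{j\le a+1}\binom{4a}j^2\le\frac43\binom{4a}{a+1}^2\le12\binom{4a}a^2$$

sets. The standard estimates (MacWilliams & Sloane, 1977, Chapter 10, Lemma 7) give

$$\binom{8a}{4a}\ge\frac{2^{8a}}{4\sqrt a},\qquad\binom{4a}a^2\le\frac{(256/27)^{2a}}{4a}.$$

So we obtain at least $(729/256)^a/12$ sets. This is at least $2^a\ge N$, since $(729/512)^8>12$. Keep the first $N$ of them.

Next we choose the entries. Fix a set $U$ of $s\ge1$ row indices, a set $V$ of at most $s$ column indices, and for each $v\in V$ a set $I_v\subseteq\{1,\dots,q\}$ of size at most $q/2-(M+2)$. Consider all products $T_{U,V}Y_V$, where $T\in\mathcal K$ and row $v$ of $Y_V$ is supported in $I_v$.

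The submatrix $T_{U,V}$ has at most $s^2$ entries. For each choice of $\Pi$, it is also a limit of matrices given by polynomials in $M^2$ exponentiated weights and at most $2s$ row and column factors. So it ranges over a semialgebraic set of dimension at most

$$\min\{s^2,\ M^2+2s\}<s(M+2).$$

The first term gives this inequality for $s\le M+1$, and the second gives it for $s\ge M+2$. The matrix $Y_V$ contributes at most $s(q/2-M-2)$ dimensions. Hence the products form a set of dimension less than $sq/2$, which is the number of free entries in the rows $U$ of $X$. There are finitely many choices of $U$, $V$, and $(I_v)$. We can therefore choose positive entries on the supports $S_u$ so that no submatrix $X_U$ is such a product.

Now let $X=TY$ with $T\in\mathcal K$ and $Y$ nonnegative. Call a column of $T$ *private* to row $u$ if its only nonzero entry is in row $u$. Let $U$ be the set of rows without a private column, and let $V$ be the set of columns with at least two nonzero entries. At least $N-|U|$ columns are private, so $|V|\le|U|$.

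For $v\in V$, nonnegativity forces row $v$ of $Y$ to be supported in the intersection of two different sets $S_u$, whose size is bounded by (4). Moreover, $X_U=T_{U,V}Y_V$. By the choice of $X$, the set $U$ is empty. So each of the $N$ rows has a private column, and this accounts for all columns. ∎

*Proof of Theorem 5.* Let $X$ be as in Lemma 6. If $k\ge n$, take the target $P=\operatorname{norm}(X)$ and put $R=P$. If $k<n$, take $P=\operatorname{norm}(X^\top)$ and put $R=\operatorname{norm}(P^\top)$. In both cases $R$ is stochastic and rigid, with row supports $S_u$.

Suppose networks of width $M$ approximate $P$. After transposing if $k<n$, we see that $R$ is a limit of matrices $\operatorname{norm}(K_0\cdots K_LD)$, where $K_L$ is $N\times q$, the other layer matrices are $N\times N$, and $L$ may vary. We can write $K_LD=\tilde KQ_m$ with $\tilde K(u,v)=2^{m-M}(K_LD)(u,(v_1,\dots,v_m))$, and $\tilde K\in\mathcal K$. It is therefore enough to show that $R$ is bounded away from all matrices

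$$Y_0=\operatorname{norm}(K_0\cdots K_LQ_m),\qquad K_0,\dots,K_L\in\mathcal K\text{ with positive entries.}$$

Let $Y_l$ be the row normalization of $K_l\cdots K_LQ_m$, and let $D_l$ be the diagonal matrix of its row sums. Then $Y_{L+1}=Q_m$ and $Y_l=T_lY_{l+1}$, where $T_l=D_l^{-1}K_lD_{l+1}$ is a stochastic matrix in $\mathcal K$.

Let $\|\cdot\|$ be the largest $\ell_1$ norm of a row. It is submultiplicative and equals one on stochastic matrices. Let $\rho$ be the smallest positive entry of $R$, and put $\Lambda=4N/\rho$. We use two observations about stochastic matrices $T$, $A$, and $Y$.

(a) *There is a $\delta>0$ such that, if $T\in\mathcal K$ and $\|TY-R\|\le\delta$, then $T$ is within $\rho/8$ of a permutation matrix.* This follows from rigidity and compactness.

(b) *If $\|A-I\|\le\rho/4$ and $\|AY-R\|\le\varepsilon\le\rho/4$, then $\|A-I\|\le\Lambda\varepsilon$.* Indeed, $\|Y-R\|\le\rho/2$. For $u\ne v$, choose $j\in S_v\setminus S_u$. Then $\varepsilon\ge(AY)(u,j)\ge A(u,v)\rho/2$. So every off-diagonal entry of $A$ is at most $2\varepsilon/\rho$, which gives the claim.

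Choose $\varepsilon>0$ with $(\Lambda+1)\varepsilon\le\min\{\delta,\rho/8\}$. This choice does not depend on $L$. Suppose $\|Y_0-R\|\le\varepsilon$. We show by induction that $A_l=T_0\cdots T_{l-1}$ is within $\Lambda\varepsilon$ of a permutation matrix $\Pi_l$, starting from $A_0=I$.

Since $A_lY_l=Y_0$, the induction hypothesis gives

$$\|\Pi_lY_l-R\|\le(\Lambda+1)\varepsilon. \tag{5}$$

By (a), applied to $\Pi_lT_l$ and $Y_{l+1}$, the matrix $\Pi_lT_l$ is within $\rho/8$ of a permutation matrix $\Pi_{l+1}$. Hence $\|A_{l+1}-\Pi_{l+1}\|\le\rho/4$. Applying (b) to $A_{l+1}\Pi_{l+1}^{-1}$ and $\Pi_{l+1}Y_{l+1}$ improves this bound to $\Lambda\varepsilon$ and completes the induction.

For $l=L+1$, inequality (5) gives $\|\Pi_{L+1}Q_m-R\|\le\rho/8$. This is impossible, because each row of $Q_m$ has one nonzero entry and each row of $R$ has $q/2\ge2$ entries of size at least $\rho$. ∎

## 3. Deterministic Maps

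We now take $n=1$ and write $N=2^k$. A class of networks *computes* a Boolean function $f$ if it approximates the stochastic map $x\mapsto\delta_{f(x)}$ arbitrarily well. "Almost all" means a fraction tending to one as $k\to\infty$. Feedforward networks of width $k$ compute every Boolean function (Le Roux & Bengio, 2010).

### 3.1. Layers Narrower than the Input

**Theorem 7.** *Let $k\ge4$. A CDBM2 of width $k-1$ with $O(2^k)$ hidden layers has the following properties.*

1. *For every Boolean function $f$, it computes a function that differs from $f$ on at most $2^{k/2+1}$ inputs.*
2. *It computes almost all Boolean functions on all inputs.*

The lower layers can impose an arbitrary potential on the states of the first hidden layer. This lets $w$ units cut a line into $2^w$ intervals at freely chosen positions. The resulting functions are the multi-threshold elements of Haring (1966), whose capacity was studied by Olafsson & Abu-Mostafa (1988).

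Let $\ell$ be a linear function that is injective on $\{0,1\}^k$, and list the inputs in increasing order of $\ell$. A *run* of $f$ is a maximal block of this list on which $f$ is constant.

**Lemma 8.** *Let $w\ge3$. If $f$ has at most $2^w$ runs for some $\ell$, then a CDBM2 of width $w$ with $O(2^w)$ hidden layers computes $f$.*

*Proof.* Identify $h\in\{0,1\}^w$ with the integer that it encodes. Choose $\theta_1<\dots<\theta_{2^w-1}$, avoiding the values of $\ell$, so that $f(x)=\psi(h(x))$ for some function $\psi$, where $h(x)=\#\{j:\theta_j<\ell(x)\}$. Then $h(x)$ is the unique maximizer of $h\ell(x)-\sum_{j\le h}\theta_j$. Put

$$K(x,h)=e^{\lambda h\ell(x)},\qquad F(h,y)=e^{-\lambda\sum_{j\le h}\theta_j}\,[y=\psi(h)].$$

Here $K$ is a layer matrix, and $\operatorname{norm}(KF)$ tends to the deterministic map $f$ as $\lambda\to\infty$.

To realize $F$ for a fixed $\lambda$, we read the network from the bottom up. The second case of Theorem 1 applies with one input and $w$ outputs, because $2^{w-1}>2$. By (2), $F^\top$ is a limit of products $DK_0\cdots K_L$ with $L=O(2^w)$. The matrix $D$ is $2\times2$, so it can be absorbed into the bias and constant of $K_0$. After transposing, $F$ is a limit of products of layer matrices, with no diagonal factor. The same then holds for $KF$, and row normalization is continuous at $KF$. ∎

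*Proof of Theorem 7.* Identify an input with the integer $t\in\{0,\dots,N-1\}$ that it encodes, and put $g=(-1)^f$. For an ordering of the inputs, let $S$ be the sum of $g(t)g(t')$ over the $N-1$ pairs of neighbors in that ordering. The number of runs is $(N+1-S)/2$.

For $0\le i<k$, write $t=c+2^ib+2^{i+1}a$ with $0\le c<2^i$ and $b\in\{0,1\}$. For $s\in\mathbb Z$, order the inputs by

$$\ell_{i,s}(t)=\lambda c+2a+(2s+1)b,$$

where $\lambda$ is so large that different values of $c$ occupy separate blocks. This function is linear in the bits of $t$ and injective. Let $S_{i,s}$ be its neighbor sum.

Let $C_i(s)$ be the sum of $g(t)g(t')$ over all pairs of inputs with coordinates $(c,0,a)$ and $(c,1,a-s)$. There are at least $N/2-2^i|s|$ such pairs. The pairs in $C_i(s)$ and $C_i(s+1)$ have values of $\ell_{i,s}$ that differ by one, so they are neighbors. Bounding the product for every other neighboring pair below by $-1$ gives

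$$S_{i,s}\ge C_i(s)+C_i(s+1)-2^i|2s+1|. \tag{6}$$

*Part 1.* We average as in van der Corput's inequality. Let $B=2^{\lceil k/2\rceil}$ and $\kappa(d)=\max\{B-|d|,0\}$, and extend $g$ by zero. Then

$$\sum_{t,t'}\kappa(t-t')g(t)g(t')=\sum_{r\in\mathbb Z}\Big(\sum_{r\le t<r+B}g(t)\Big)^2\ge0 .$$

Every unordered pair of distinct inputs occurs in exactly one sum $C_i(s)$, where $i$ is their lowest differing bit, and its two members are at distance $2^i|2s-1|$. Removing the diagonal terms therefore gives

$$\sum_{i:\,2^i<B}\ \sum_s\kappa\big(2^i(2s-1)\big)\,C_i(s)\ge-\frac{NB}2 .$$

For $2^i<B$, put $\alpha_{i,s}=\kappa(2^{i+1}s)/2$. The function $\kappa$ is affine between consecutive multiples of $2^{i+1}$, so $\kappa(2^i(2s-1))=\alpha_{i,s}+\alpha_{i,s-1}$. Also $\sum_s\alpha_{i,s}=B^2/2^{i+2}$. Consequently,

$$\sum_{i,s}\alpha_{i,s}\big(C_i(s)+C_i(s+1)\big)\ge-\frac{NB}2,\qquad\sum_{i,s}\alpha_{i,s}=\frac{B(B-1)}2 .$$

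Some pair with $\alpha_{i,s}>0$ thus has $C_i(s)+C_i(s+1)\ge-N/(B-1)$. For this pair $2^i|2s+1|<B$, so (6) gives

$$S_{i,s}\ge-2N/B-B\ge-3\sqrt N .$$

In the corresponding ordering, $f$ has at most $N/2+2\sqrt N$ runs. As long as there are more than $N/2$ runs, one of them has length one, and flipping its value lowers the number of runs. After at most $2\sqrt N$ flips, Lemma 8 applies with $w=k-1$.

*Part 2.* Let $f$ be uniformly random, and fix an integer $T$. Put $Z_j=C_0(2j)+C_0(2j+1)$ for $0\le j<T$. If some $Z_j$ exceeds $4T$, then (6) gives $S_{0,2j}\ge1$. In that case $f$ has at most $N/2$ runs, and Lemma 8 applies.

Extend $g$ to independent uniform signs on $\mathbb Z$. Up to $O(T)$ boundary terms,

$$Z_j=\sum_{0\le a<N/2}g(2a)\big(g(2a+1-4j)+g(2a-1-4j)\big).$$

As $a$ varies, the vectors of summands form a bounded, centered, stationary sequence with finite range of dependence. Such sequences obey the central limit theorem (Hoeffding & Robbins, 1948). Products over distinct pairs are uncorrelated and have variance one. So $(Z_0,\dots,Z_{T-1})/\sqrt N$ converges in law to a standard normal vector.

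The probability that all $Z_j\le4T$ therefore tends to $2^{-T}$. Since $T$ is arbitrary, the probability that $f$ is not computed tends to zero. ∎

### 3.2. Lower Bounds

**Theorem 9.** *For almost all Boolean functions $f$, no function that differs from $f$ on at most $2^k/50$ inputs is computed by either of the following classes, whatever the number and sizes of the other hidden layers:*

1. *CDBM2 networks with at most $k-2$ units in the first hidden layer;*
2. *stochastic feedforward networks with at most $k-1$ units in the first hidden layer.*

The first part extends the count of linear dichotomies by Cover (1965) to features that depend on a few further parameters. We use the theorem of Warren (1968): $N$ real polynomials of degree at most $d$ in $p\le N$ variables take at most $(4edN/p)^p$ sign vectors without zeros. We write $H$ for the binary entropy.

*Proof.* Suppose a function is computed by the first class, and let $g$ be its sign vector. By (3), there are $W$ and $c\in\mathbb R^{N/4}$ such that

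$$g(x)\langle a_x,c\rangle>0\quad\text{for all }x,\qquad\text{where }a_x=(e^{x^\top Wh})_{h\in\{0,1\}^{k-2}} .$$

Fix one such $W$ for each $g$.

Let $\beta\in\mathbb R^N$, and let $B$ be a set of inputs whose vectors $a_x$ are linearly independent, with Gram matrix $\Gamma$. Put $\mu=\Gamma^{-1}\beta_B$ and $c_B=\sum_{x\in B}\mu_xa_x$. For $x\notin B$, the expression $\langle a_x,c_B\rangle-\beta_x$ is a nonzero linear form in $\beta$. Fix one $\beta$ at which none of these forms vanishes, for any of the finitely many chosen matrices $W$.

The polyhedron

$$\{c:\ g(x)(\langle a_x,c\rangle-\beta_x)\ge0\text{ for all }x\}$$

is nonempty, by scaling the vector $c$ above. Its point of least Euclidean norm is a nonnegative combination of the active normals $g(x)a_x$. By Carathéodory's theorem, it is a positive combination of linearly independent active normals. These are indexed by a possibly empty set $B$ with $|B|\le N/4$, and the point equals $c_B$. Thus

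$$g(x)=\operatorname{sign}\mu_x\quad(x\in B),\qquad g(x)=\operatorname{sign}(\langle a_x,c_B\rangle-\beta_x)\quad(x\notin B).$$

Multiply these $N$ quantities by $\det\Gamma>0$. For fixed $B$, they become fixed polynomials in the $p=k(k-2)$ variables $e^{W_{ij}}$, of degree at most $pN$. By Warren's theorem they have at most $2^{O(k^3)}$ sign vectors without zeros. Summing over $B$, the first class computes at most $2^{H(1/4)N+O(k^3)}$ functions.

Now suppose a network of the second class outputs a function with error probability less than $2^{-k}$ on every input. Let $\tau(x)$ be the most likely state of its first hidden layer, with ties broken in favor of $1$. This is a threshold map, and the state $\tau(x)$ has probability at least $2^{-(k-1)}$. Conditional on this state, the error probability is less than $1/2$. So the value of the function is determined by $\tau(x)$. There are $2^{O(k^2)}$ threshold functions (Cover, 1965), and hence the second class computes at most $2^{N/2+O(k^3)}$ functions.

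Each function is within Hamming distance $N/50$ of at most $2^{H(1/50)N}$ functions. Since $1/2<H(1/4)$ and $H(1/4)+H(1/50)<0.96$, both claims follow. ∎

## 4. Summary

Table 1 gives the smallest width at which a CDBM2 of some depth is a universal approximator of stochastic maps. Every upper bound is attained at depth $O(2^{k+n})$. Table 2 gives the smallest width for almost all Boolean functions. DFF denotes the deep stochastic feedforward network.

| range | minimal width | Thm. |
|---|---|---|
| $M\le2^m/8$ | $M+1$ | 1, 5 |
| $n\ge2$ and $2^m/8<M\le2^m$ | $M$ or $M+1$ | 1, 4 |
| $n\ge2$ and $M>2^m$ | $M$ | 1, 4 |
| $n=1$ and $k\ge3$ | $k-1$ or $k$ | 1, 4 |

*Table 1.* Stochastic maps from $\{0,1\}^k$ to $\{0,1\}^n$, with $M=\max\{k,n\}$ and $m=\min\{k,n\}$.

| network | minimal width | Thm. |
|---|---|---|
| CDBM2 | $k-1$ | 7, 9 |
| DFF | $k$ | 9, with Le Roux & Bengio (2010) |

*Table 2.* Almost all maps from $\{0,1\}^k$ to $\{0,1\}$.

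## 5. Discussion

The width $n2^k$ in Montúfar (2015a) can be reduced to $\max\{k,n\}+1$, and in the range of Theorem 5 it cannot be reduced further. For example, the minimal width for $k=n\ge6$ is exactly $n+1$.

That paper also suggests that undirected connections are most useful for targets with some stochasticity. For the width of deep networks, Table 2 shows a benefit on targets with none. The benefit is one unit for a typical function, but it can be much larger for particular functions. Parity has $k+1$ runs when the inputs are ordered by Hamming weight, so Lemma 8 gives width $O(\log k)$. A feedforward network for parity must cut every edge of the cube with the hyperplanes of its first layer, which takes $\Omega(\sqrt k)$ units (O'Neil, 1971).

Two questions remain. The first is the exact location of the transition between $M=2^m/8$ and $M=2^m$. The second is whether width $k-1$ suffices for every Boolean function when $k$ is large, or even for every stochastic map with one output.

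## A. Definitions

All units take values in $\{0,1\}$, and all weights and biases are unrestricted real numbers. We write $h_0=x$ for the input, $h_1,\dots,h_L$ for the hidden layers, and $h_{L+1}=y$ for the output.

- A CDBM2:

$$p(y|x)=\frac1{Z(x)}\sum_{h_1,\dots,h_L}\exp\Big(\sum_{l=0}^L\big(h_l^\top W_lh_{l+1}+b_{l+1}^\top h_{l+1}\big)\Big).$$

  This agrees with the matrix description in Section 2. The two bias vectors attached there to a hidden layer add up, while the input bias and the constants cancel in the normalization.

- A DFF:

$$p(y|x)=\sum_{h_1,\dots,h_L}\ \prod_{l=0}^L\frac{\exp(h_l^\top W_lh_{l+1}+b_{l+1}^\top h_{l+1})}{Z_l(h_l)} .$$

- A network has *width* $w$ if each hidden layer has at most $w$ units. Adding unconnected hidden units does not change its stochastic map, so we may assume that each hidden layer has exactly $w$ units.

- A network with fixed layer sizes is a *universal approximator of stochastic maps* if the matrices $(p(y|x))_{x,y}$ that it represents are dense in the set of row-stochastic $2^k\times2^n$ matrices.
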